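# Premature convergence of displacement-based dynamic scaling in the poll-only mesh adaptive direct search algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The anisotropic implementation of the mesh adaptive direct search (MADS) algorithm keeps one poll size per variable. After a success, it enlarges those of the variables that are prominent in the direction of success. This work asks whether that implementation, run with independent uniformly random Householder polls of $2n$ points and no search step, minimizes twice continuously differentiable strongly convex functions of $n\ge2$ variables. The published update rule admits two readings, and we settle both. When the direction of success is the displacement of the incumbent, the answer is negative for every such function and every polling order. Almost surely, the algorithm either lands exactly on the minimizer, which is impossible for generic data, or converges to a nonstationary point while the poll size of one variable dominates all the others. When the direction is measured in mesh units, the iterates converge to the minimizer almost surely, but the aspect ratio of the frame grows at most polynomially in probability. Finally, lowering the factor 2 in the safeguard of the update rule to any value in $[1,2)$ gives convergence under both readings.

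## 1 Introduction

Direct search methods are sensitive to the units in which the variables are expressed. The mesh adaptive direct search (MADS) algorithm of Audet and Dennis (2006) controls all variables with one size parameter, so a poor initial scaling is never corrected. Audet et al. (2016) addressed this with *anisotropic* MADS, in which each variable has its own poll size. A failure halves all the poll sizes. A success doubles those of the variables with a large component in the direction of success. A safeguard enlarges any poll size that falls below the square of the largest one, in suitable units.

The main convergence result for this framework (Audet et al. 2016, Theorem 6.5) gives Clarke stationarity when the refining directions are dense in the unit sphere. The implementation draws random orthonormal bases and then stretches them by the poll sizes. The stretching is chosen by the run itself, so the density of the random bases need not pass to the refining directions. This raises a basic question: does anisotropic MADS minimize a smooth strongly convex function, such as $\|x\|^2$?

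The present work answers this question for the poll-only algorithm with $2n$ random Householder directions, on $C^2$ strongly convex functions of $n\geq2$ variables. The answer depends on how the direction of success is measured.

If it is the displacement of the incumbent, then with probability one the iterates do not converge to the minimizer, unless they hit it exactly (Theorem 3.1). All variables but one freeze, and the limit is optimal along the remaining coordinate without being stationary. This holds for every starting point, initial scaling and polling order. The failure to converge extends to every nondegenerate local minimizer of a nonconvex function (Corollary 3.2).

If the direction is measured in mesh units, then the iterates converge to the minimizer almost surely, but the frame can only be reshaped slowly (Theorem 4.1). Under both readings, convergence holds when the square in the safeguard is replaced by a power in $[1,2)$ (Proposition 4.2).

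Examples in which direct search fails have a long history (McKinnon 1998; Audet 2004), and the danger of poll sets that degenerate is explained by Kolda et al. (2003). Such examples rely on specially chosen functions or algorithmic choices. The closest probabilistic work is that of Huang and Zhang (2026), on the method of Gratton et al. (2015). They prove nonconvergence with positive probability on convex functions, when the poll sets too often contain no descent direction. Premature convergence of evolution strategies is known on ridges (Glasmachers 2020) and on mixed-integer problems (Hamano et al. 2026). In the situation studied here, the function is smooth and may be perfectly conditioned, every sufficiently fine poll set is a positive basis, and the isotropic algorithm always converges. The failure comes from the scaling mechanism alone.

The main idea is that displacements reinforce themselves. A variable with a large poll size moves more, and so its poll size is enlarged more often, much as in strongly reinforced urns (Davis 1990). The safeguard lets the other variables move by about the square of the largest poll size, and these squares turn out to be summable. The proof uses a potential of the form "objective plus squared step size", which comes from stochastic derivative-free optimization (Chen et al. 2018; Dzahini 2022). As in Huang and Zhang (2026), nonconvergence is obtained by bounding the length of a path. The largest part of the work is to show that no polling order can prevent the variables from freezing.

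Section 2 describes the algorithm and establishes estimates common to both readings. Section 3 presents the results on displacements, whose technical proof is given in the appendix. Section 4 analyzes the two convergent variants, and Sect. 5 discusses the scope of the results.

**Notation** The superscripts $k$, $i$ and $\tau$ are iteration numbers. When a single iteration is considered, its number is dropped and the superscript $+$ marks the next one. The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$-th coordinate vector, and $\operatorname{sign}(0)=1$. The letters $c$ and $C$ denote positive deterministic constants that may depend on $n$, $f$ and the initial data, and may change from line to line.

## 2 Anisotropic MADS with random Householder polls

Consider the minimization of $f$ over $\mathbb R^n$, with $n\ge2$. The algorithm below is that of Audet et al. (2016, Sect. 3), with an empty search step and a fresh random vector at each iteration.

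### 2.1 The poll step

The state consists of the incumbent $x^k\in\mathbb R^n$ and the mesh index $r^k\in\mathbb Z^n$. Given positive numbers $a_1,\dots,a_n$, the poll and mesh sizes are

$$\Delta_j=a_j2^{r_j},\qquad \delta_j=\frac{a_j}{\sqrt n}\,2^{r_j-|r_j|}.$$

The usual initialization is $r^0=0$, so that $a=\Delta^0$, but any $r^0$ is allowed here. Set $D=\operatorname{diag}(\Delta)$.

At each iteration, a vector $v$ is drawn uniformly from the unit sphere. Let $h_\ell=e_\ell-2v_\ell v$ be the $\ell$-th column of $I-2vv^T$, with entries $h_{j\ell}$. Let $z_\ell$ be obtained by rounding each $h_{j\ell}$ to the nearest multiple of $\delta_j/\Delta_j$. Then

$$|z_{j\ell}-h_{j\ell}|\le \frac{2^{-|r_j|}}{2\sqrt n},\qquad \|z_\ell\|\le \frac32. \tag{1}$$

For each $\ell$, the map $v\mapsto h_\ell$ is onto the unit sphere: take $v$ parallel to $e_\ell-h_\ell$, or orthogonal to $e_\ell$ if $h_\ell=e_\ell$.

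The poll points are $x\pm Dz_\ell$, for $\ell=1,\dots,n$. A poll point is *improving* if its value is less than $f(x)$. If there is one, the iteration is a *success* and $x^+$ is an improving point. Otherwise it is a *failure* and $x^+=x$.

The choice among improving points is arbitrary, provided that it does not anticipate future draws. Formally, there is a filtration $(\mathcal F_k)$ such that $x^k$, $r^k$ and $v^{k-1}$ are $\mathcal F_k$-measurable, and $v^k$ is independent of $\mathcal F_k$. This covers complete polling, and opportunistic polling in any order, including the order given by the last direction of success. Probabilities and expectations that concern the future of a given state are conditional on the corresponding $\mathcal F_k$.

### 2.2 Updating the poll sizes

After a failure, $r_j^+=r_j-1$ for every $j$. After a success in the direction $d$, the index $j$ is said to be *triggered* if $|d_j|>\|d\|_\infty/n$. With $\bar r=\max_jr_j$, the update has two stages.

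1. Set $\tilde r_j=r_j+1$ if $j$ is triggered or $r_j\ge-2$, and $\tilde r_j=r_j$ otherwise.
2. (*Safeguard*) Set $r_j^+=\tilde r_j+1$ if $\tilde r_j<-2$ and $\tilde r_j<2\bar r$, and $r^+_j=\tilde r_j$ otherwise.

Audet et al. (2016, Sect. 3.2.2) introduce $d$ as a vector of $\mathbb R^n$, and motivate the rule by the variables that were significantly modified. Their example (Sect. 3.3) writes $d$ in mesh units, on an isotropic mesh where the units do not affect the outcome. We therefore study both readings.

**Definition 2.1** The *displacement rule* uses $d=x^+-x$. The *mesh rule* uses $d=\operatorname{diag}(\delta)^{-1}(x^+-x)$.

The rest of this section applies to both rules. Let $s=\|\Delta\|_\infty$, which is within constant factors of $2^{\bar r}$, and let $G=\bar r-\min_jr_j$ be the spread of the mesh index.

**Lemma 2.2** At every iteration, $\bar r^+\le\bar r+1$ and $G^+\le G+1$. If $G^+>G$, then $\bar r^+=\bar r+1$ and $G\le-\bar r$. Consequently,

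$$G^k\le\max\Big\{G^0,\ 1-\min_{i\le k}\bar r^i\Big\}. \tag{2}$$

If the iterates are bounded, then $\liminf s^k=0$.

*Proof* A failure does not change $G$. At a success no $r_j$ decreases, and one that is raised twice ends at or below $\min\{-2,2\bar r\}\le\bar r$. This gives the first two inequalities. If $G^+>G$, then $\bar r$ increased and some $r_j=\bar r-G$ was not raised. This requires $r_j\ge2\bar r$, that is, $G\le-\bar r$. Inequality (2) follows.

If $\bar r^k$ is bounded below, then so are all the $r_j^k$, by (2). The iterates then lie on a fixed translated lattice. If they are bounded, there are finitely many successes, and so $\bar r^k\to-\infty$, a contradiction. $\square$

### 2.3 The poll sizes are square summable

The following hypothesis is in force unless stated otherwise.

**Assumption A** The function $f$ is $C^2$ on $\mathbb R^n$, and $\nabla^2f\succeq\mu I$ for some $\mu>0$.

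Let $x^*$ be the minimizer. In the proofs we take $x^*=0$ and $f(0)=0$. Let $L$ bound $\|\nabla^2f\|$ within distance one of the level set $\{f\le f(x^0)\}$. On this level set, $\sqrt{f(x)}$ and $\|\nabla f(x)\|$ are within constant factors of $\|x\|$. Define the normalized quantities

$$\rho=\frac{\Delta}{s},\quad R=\operatorname{diag}(\rho),\quad b=\frac{D\nabla f(x)}{s^2},\quad u=\|b\|,\quad \phi(z)=\frac{f(x+Dz)-f(x)}{s^2}.$$

A failure leaves $x$ and $\rho$ unchanged, halves $s$ and doubles $b$.

We say that $s$ is *small* when it is below a deterministic threshold, which may depend on previously chosen constants. For small $s$, the following facts hold.

- All $r_j$ are less than $-2$, and $\|z_\ell-h_\ell\|\le Cs$.
- If the safeguard acts on $j$, then $\Delta_j\le\Delta_j^+\le Cs^2$. In particular, $s\le s^+\le2s$ at a success.
- For $\|z\|\le3/2$,

$$b^Tz+\frac\mu2\|Rz\|^2\le\phi(z)\le b^Tz+\frac L2\|Rz\|^2. \tag{3}$$

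**Lemma 2.3** For every index $j$ and every $t>0$,

$$\mathbb P\big(\min_\ell|h_{j\ell}|\le t\big)\le C\sqrt t, \tag{4}$$

where $C$ depends only on $n$. Moreover, the following hold when $s$ is small.

(i) If $u>u_1:=4L\sqrt n$, then the iteration is a success.

(ii) If $x+Dz$ is an improving poll point, then $b^Tz<0$ and $\|Rz\|^2<3u/\mu$.

(iii) $\mathbb P(\min_\ell\|Rz_\ell\|_\infty\le t)\le C\sqrt{t+s}$.

*Proof* If $\ell\ne j$ and $|h_{j\ell}|=2|v_jv_\ell|\le t$, then $|v_j|$ or $|v_\ell|$ is at most $\sqrt t$. If $|h_{jj}|=|1-2v_j^2|\le t$, then $|v_j|$ is within $t$ of $1/\sqrt2$. Each coordinate of $v$ has a bounded density on $[-0.9,0.9]$, which proves (4).

The $h_\ell$ are orthonormal, so $|b^Tz_\ell|\ge u/(2\sqrt n)$ for some $\ell$ when $s$ is small. The upper bound in (3) then gives (i), and the lower bound gives (ii). For (iii), apply (4) to an index with $\rho_j=1$. $\square$

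At a failure with small $s$, part (i) gives

$$\|\nabla f(x)\|\le \frac{u_1s}{\min_j\rho_j}. \tag{5}$$

This is the classical estimate of Kolda et al. (2003). It implies that isotropic MADS, for which $\rho$ is constant, converges to $x^*$.

The next result shows that the random directions provide sufficient decrease on average, although the algorithm only asks for simple decrease. Let $f^\infty=\lim f(x^k)$.

**Proposition 2.4** There exist $\nu,s_1>0$ such that

$$Z^k=f(x^k)-\mathbb E[f^\infty\mid\mathcal F_k]+\nu\min\{s^k,s_1\}^2$$

satisfies

$$\mathbb E\Big[\sum_{i\ge k}(s^i)^2\,\mathbf 1_{\{s^i<s_1\}}\ \Big|\ \mathcal F_k\Big]\le\frac2\nu Z^k. \tag{6}$$

Almost surely, $\sum_k(s^k)^2<\infty$ and $Z^k\to0$.

*Proof* Let $Q=R\nabla^2f(x)R$, so that $\mu\le\|Q\|\le L$. By Taylor's formula, uniformly over the level set as $s\to0$,

$$\frac{\phi(\pm z_\ell)}{1+u}=\frac{\pm b^Th_\ell+\frac12h_\ell^TQh_\ell}{1+u}+o(1).$$

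As a function of $v$, the fraction on the right belongs to the compact family of polynomials $\beta^Th_\ell+\frac\lambda2h_\ell^TQh_\ell$, where $\lambda\ge0$, $\|\beta\|+\lambda=1$, and $Q$ is symmetric with $\mu\le\|Q\|\le L$. No member vanishes identically on the sphere, since $h_\ell$ ranges over the whole sphere. Each member therefore vanishes with probability zero.

By compactness, there is $\zeta>0$ such that each member lies in $[-2\zeta,2\zeta]$ with probability at most $1/(30n)$. Hence there is a small $s_1$ such that, when $s<s_1$, all $2n$ values $|\phi(\pm z_\ell)|$ are at least $\zeta$ with probability at least $14/15$.

Set $\nu=\zeta/4$ and $V=f(x)+\nu\min\{s,s_1\}^2$. If $s\ge s_1$, then $V^+\le V$. If $s<s_1$, then $V^+-V\le3\nu s^2$ in all cases. On the event above, $V^+-V\le-\frac34\nu s^2$, whether the iteration succeeds or fails. Thus

$$\mathbb E[V^+]\le V-\frac\nu2s^2\,\mathbf 1_{\{s<s_1\}}.$$

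The nonnegative process $Z^k$ differs from $V^k$ by a martingale, and (6) follows by summation.

The supermartingale $V^k$ converges almost surely, and so does $f(x^k)$. Therefore $\min\{s^k,s_1\}$ converges, and its limit is zero by Lemma 2.2. With (6), this gives $\sum_k(s^k)^2<\infty$. Finally, $\mathbb E[f^\infty\mid\mathcal F_k]\to f^\infty$ almost surely, and so $Z^k\to0$. $\square$

## 3 The displacement rule

### 3.1 All variables but one freeze

The following theorem is the main result. It is proved in the appendix.

**Theorem 3.1** Let $n\ge2$, let $f$ satisfy Assumption A, and run the algorithm of Sect. 2 with the displacement rule. Almost surely, one of the following alternatives holds.

(a) $x^k=x^*$ for some finite $k$.

(b) The iterates converge to a point $\hat x\ne x^*$, and there is an index $i$ such that $\partial_if(\hat x)=0$ and $\Delta_j^k/\Delta_i^k\to0$ for every $j\ne i$.

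Alternative (a) is impossible unless $\sqrt n\,(x_j^*-x_j^0)/a_j$ is a dyadic rational for every $j$.

In case (b) the poll sizes still tend to zero, by Proposition 2.4, so a stopping test on the mesh size does not detect the failure.

The theorem also decides the density hypothesis of Audet et al. (2016). At a failure with small $s$, both points $x\pm Dz_\ell$ are nonimproving, so $|\nabla f(x)^TDz_\ell|\le\frac L2\|Dz_\ell\|^2$. The refining directions are the limits of the normalized poll directions along failures. In case (b) they all lie in the hyperplane orthogonal to $\nabla f(\hat x)\neq0$, and hence they are not dense.

### 3.2 Example on the sphere function

Let $f(x)=\|x\|^2$ and $x^0\ne0$. For a variable without bounds and with $x_j^0\ne0$, the initialization of Audet et al. (2016, Sect. 3.1) is $a_j=|x_j^0|/10$. Then $\sqrt n\,(x_j^*-x_j^0)/a_j=\pm10\sqrt n$. If $n$ is not a perfect square, the displacement rule therefore converges to a nonzero point with probability one, from every nonzero starting point.

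The following calculation illustrates the mechanism and is not used in the proof. Take $n=2$ and $\Delta=(s,\kappa s^2)$, which is the regime maintained by the safeguard. Then

$$\phi(z)=2\frac{x_1}{s}z_1+z_1^2+2\kappa x_2z_2+\kappa^2s^2z_2^2.$$

When $\kappa x_2$ is small, the poll essentially sees a one-dimensional problem in $x_1$, at every scale $s$. It keeps reducing $s$ while it solves that problem. Meanwhile the second variable is rarely triggered, and it moves by only $O(s^2)$ per iteration.

### 3.3 Nondegenerate local minimizers

Global convexity plays no role in the failure to converge. The next result allows infinite values, and so it covers interior solutions of problems treated with the extreme barrier.

**Corollary 3.2** Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a Borel function with $f(x^0)$ finite. Suppose that $f$ is $C^2$ near $x^*$, with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succ0$. Under the displacement rule,

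$$\mathbb P\big(x^k\to x^*\text{ and }x^k\ne x^*\text{ for all }k\big)=0.$$

*Proof* Let $f_2$ be the second-order Taylor polynomial of $f$ at $x^*$, and let $\chi$ be a smooth compactly supported function equal to one near the origin. For small $\epsilon>0$, the function $\tilde f=f_2+\chi((\cdot-x^*)/\epsilon)(f-f_2)$ satisfies Assumption A. It agrees with $f$ on a level set $\mathcal B$ of $\tilde f$ that is a neighbourhood of $x^*$.

Suppose that the event in the statement has positive probability. There are countably many reachable states. Hence there exist $k$ and a state $(x,r)$ such that, with positive probability, $(x^k,r^k)=(x,r)$ and the iterates from $k$ on converge to $x^*$ within $\mathcal B\setminus\{x^*\}$.

Condition on $(x^k,r^k)=(x,r)$. Define a run on $\tilde f$ that copies the original run while the latter stays in $\mathcal B$, and uses complete polling from the first iteration that would leave $\mathcal B$. This run is admissible. Indeed, from a point of $\mathcal B$, every point that improves $\tilde f$ lies in $\mathcal B$ and improves $f$, and every point of $\mathcal B$ that improves $f$ improves $\tilde f$. The new run contradicts Theorem 3.1. $\square$

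## 4 Two convergent variants

### 4.1 The mesh rule

In mesh units, the finest variables have the largest components, so the reinforcement is reversed. This restores convergence, but it also opposes any change of scaling.

**Theorem 4.1** Run the algorithm of Sect. 2 with the mesh rule and $r^0=0$.

(i) For any objective function and any integer $g\ge3$, the probability that $G$ exceeds $g$ within $k$ iterations is at most $Ck2^{-g/2}$, where $C$ depends only on $n$.

(ii) Under Assumption A, $x^k\to x^*$ almost surely.

*Proof* Consider an iteration with $\bar r\le-3$, and let $m$ be an index with $r_m=\bar r-G$. A success along column $\ell$ has $|d_j|=\sqrt n\,2^{-r_j}|z_{j\ell}|$. The value $\bar r$ increases only if an index with $r_j=\bar r$ is triggered, which requires $|z_{m\ell}|<\frac32n2^{-G}$. By (1) and (4),

$$\bar r^+>\bar r\ \Longrightarrow\ \min_\ell|h_{m\ell}|\le2n2^{-G},\quad\text{an event of probability at most }C2^{-G/2}. \tag{7}$$

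By Lemma 2.2, $G$ can exceed $g$ only after an iteration with $G=g$, $\bar r\le-g$ and $\bar r^+>\bar r$. A union bound proves (i).

For (ii), let $\Psi=4^{\bar r}\sum_j2^{-r_j}$, which is within constant factors of $s/\min_j\rho_j$. A failure halves $\Psi$. A success gives $\Psi^+\le4\Psi$, and $\Psi^+\le\Psi$ if $\bar r^+=\bar r$.

Use (4) to fix $t\in(0,1]$ such that $\min_\ell|h_{m\ell}|>2t$ with probability at least $1/2$. Suppose that this event occurs, that $\bar r\le-3$, and that $2n2^{-G}\le t$. At a success we have $\bar r^+=\bar r$, by (7), and $|z_{m\ell}|\ge t$. An index $j$ with $|d_j|=\|d\|_\infty$ is triggered and satisfies

$$\tfrac32\,2^{-r_j}\ge t\,2^{-r_m}\ge\frac tn\sum_i2^{-r_i}.$$

Hence $\Psi^+\le(1-\frac t{3n})\Psi$ on this event, after a success as well as after a failure. For $\bar r\le-3$ and $G$ above some constant $G_0$, it follows that

$$\mathbb E[(\Psi^+)^2]\le\Big(1-\frac t{6n}+15C2^{-G/2}\Big)\Psi^2\le\Big(1-\frac t{12n}\Big)\Psi^2.$$

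If $G\le G_0$, then $\Psi\le Cs$. So at every iteration,

$$\mathbb E[(\Psi^+)^2]\le\Psi^2-\frac t{12n}\Psi^2+Cs^2+16\Psi^2\,\mathbf 1_{\{\bar r>-3\}}.$$

The last two terms are almost surely summable, by Proposition 2.4.

The theorem of Robbins and Siegmund (1971) states that, if nonnegative adapted sequences satisfy $\mathbb E[X^{k+1}\mid\mathcal F_k]\le X^k-Y^k+W^k$, then $\sum Y^k<\infty$ almost surely on $\{\sum W^k<\infty\}$. Thus $\Psi^k\to0$. By (5), the gradient tends to zero along the infinitely many failures. Since $f(x^k)$ is monotone, $x^k\to x^*$. $\square$

Part (i) says that the mesh rule needs at least of the order of $\sqrt\kappa$ iterations to have a fixed chance of changing the ratio of two poll sizes by a factor $\kappa$.

### 4.2 A tighter safeguard

Estimate (5) suggests a repair. It shows that 2 is the smallest factor, among those that are at least 1, for which the safeguard fails to ensure convergence.

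**Proposition 4.2** Replace $2\bar r$ by $q\bar r$ in the safeguard, where $1\le q<2$. Under Assumption A, $x^k\to x^*$ for both rules and for every sequence of unit vectors $v^k$.

*Proof* In the proof of Lemma 2.2, an increase of $G$ now requires $\bar r<0$ and $G\le(q-1)|\bar r|$. The lattice argument is unchanged, so $\liminf\bar r^k=-\infty$. For large $m$, consider the failure that first takes $\bar r$ from $-m$ to $-m-1$. There $G\le\max\{G^0,1+(q-1)m\}$, and (5) gives $\|\nabla f(x)\|\le C2^{-(2-q)m}$. The monotonicity of $f(x^k)$ completes the proof. $\square$

## 5 Discussion

On smooth strongly convex functions, the two readings of the anisotropic update behave in opposite ways. The displacement rule lets one variable take over the frame and, unless it hits the minimizer exactly, almost surely stops short of it. The mesh rule converges, but resists rescaling.

The results concern the algorithm of Sect. 2, and no claim is made about a particular software release. Search steps, polls with $n+1$ directions, and the later mesh and update rule of Audet et al. (2019) are not covered. Theorem 3.1 is asymptotic and does not quantify $\|\hat x-x^*\|$. It is therefore compatible with the gains at moderate accuracy reported by Audet et al. (2016).

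Natural next questions are the distribution of $\|\hat x-x^*\|$, the rate of convergence for $q<2$, and the behaviour of rules that measure the direction of success relative to the poll sizes.

## Appendix: Convergence analysis of the displacement rule

The analysis has three steps. The first shows that a relatively small poll size stays small with probability at least $1/2$. The second shows that this happens to all variables but one. The third shows that the iterates do not converge to the minimizer.

Assumption A and the displacement rule are in force. Thus a success along $\pm z_\ell$ triggers $j$ exactly when $|(Rz_\ell)_j|>\|Rz_\ell\|_\infty/n$, and we then say that *column $\ell$ triggers $j$*. Let $S$ be the set of successes, and let $\mathcal N$ be the event that no iterate equals $0$. Since $s^k\to0$, there are infinitely many failures. On $\mathcal N$ there are also infinitely many successes, by Lemma 2.3(i), because each failure doubles $u>0$. Statements about a fixed iteration also apply at stopping times, by conditioning on their values.

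The first lemma is a standard consequence of Lévy's zero-one law (Durrett 2019).

**Lemma 6.1** Let $A_k\in\mathcal F_k$ and $B_k\in\mathcal F_\infty$ be events such that $\mathbb P(B_k\mid\mathcal F_k)\ge p>0$ on $A_k$. Almost surely, if $A_k$ occurs infinitely often, then so does $A_k\cap B_k$.

*Proof* Let $U_m=\bigcup_{k\ge m}(A_k\cap B_k)$. Then $\mathbb P(U_m\mid\mathcal F_k)\ge p$ on $A_k$ for $k\ge m$, and $\mathbb P(U_m\mid\mathcal F_k)\to\mathbf 1_{U_m}$ almost surely. $\square$

The second lemma controls the next success, however many failures precede it.

**Lemma 6.2** There is $u_0\in(0,u_1]$ with the following properties. Suppose that $x^k\ne0$ and that $s^k$ is small, and let $\tau\ge k$ be the next success.

(i) With probability at least $1/2$, $u^\tau\ge u_0$.

(ii) For every $\alpha>0$ there is $t>0$ such that, if $s^k\le t$, then $\|x^{\tau+1}-x^\tau\|_\infty>ts^\tau$ with probability at least $1-\alpha$.

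(iii) For every $\gamma>0$ there is $p>0$ such that $\|v^\tau-\bar v\|\le\gamma$ with probability at least $p$, for any $\mathcal F_k$-measurable unit vector $\bar v$.

*Proof* After $i$ failures, $u=2^iu^k$ and $s=2^{-i}s^k$. By Lemma 2.3(ii) and (iii), an iteration succeeds with probability at most $C(u^{1/4}+s^{1/2})$. Summing two geometric series gives

$$\mathbb P(u^\tau<\eta)\le C\big(\eta^{1/4}+\sqrt{s^k}\big),$$

which proves (i). By Lemma 2.3(i), at most $N(\eta)=2+\lceil\log_2(u_1/\eta)\rceil$ of the iterations $k,\dots,\tau$ have $u\ge\eta$, for $\eta\le u_1$.

The event in (ii) therefore fails with probability at most $C(\eta^{1/4}+\sqrt t)+CN(\eta)\sqrt{2t}$. Choose $\eta$ and then $t$.

For (iii), the run reaches $u\ge u_0$ without a success with probability at least $1/2$. It then suffices that the next $N(u_0)$ vectors all lie within $\gamma$ of $\bar v$. $\square$

The next result completes the first step.

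**Proposition 6.3** There exist $\epsilon_0,M>0$ such that, if $(\rho_j^k)^2+Z^k\le\epsilon_0$, then with probability at least $1/2$,

$$\sum_{i\in S,\ i\ge k}(\rho_j^i)^2\le M\big((\rho_j^k)^2+Z^k\big)\quad\text{and}\quad\sum_{i\ge k}(s^i)^2\le MZ^k. \tag{8}$$

*Proof* Let $w=\Delta_j/\|\Delta\|_1$. It lies in $[\rho_j/n,\rho_j]$ and is unchanged by failures. Let $t_1$ be given by Lemma 6.2(ii) for $\alpha=1/2$, and set $\kappa=1-(1+\frac{2t_1}{3n})^{-2}$. Let $t_2\le t_1$ be valid for $\alpha=\kappa/12$. Fix a small $\epsilon<\min\{s_1/2,\ 2t_2/(3n^2)\}$.

Consider a state with $x\ne0$, $w\le\epsilon$ and $s\le\epsilon$, and let $w'$ be the value of $w$ after the next success $\tau$. If the safeguard acts on $j$, then $w'\le Cs$. If it does not, we have the following bounds.

- In all cases, $w'\le2w$.
- If $\|d\|_\infty>t_2s^\tau$, then $|d_j|\le\frac32n\epsilon s^\tau<\|d\|_\infty/n$. So $j$ is not triggered, and $w'\le w$.
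- If $\|d\|_\infty>t_1s^\tau$, then in addition an index $\ell$ with $|d_\ell|=\|d\|_\infty$ is triggered, and $\Delta^\tau_\ell\ge\frac{2t_1}{3n}\|\Delta^\tau\|_1$. So $(w')^2\le(1-\kappa)w^2$.

Therefore

$$\mathbb E[(w')^2]\le\Big(1-\frac\kappa2+\frac{3\kappa}{12}\Big)w^2+Cs^2=\Big(1-\frac\kappa4\Big)w^2+Cs^2. \tag{9}$$

Let $k_0=k$, and let $k_{m+1}$ be the iteration that follows the first success at or after $k_m$. Let $T\le\infty$ be the first $m$ at which $x^{k_m}=0$ or $\max\{w^{k_m},s^{k_m}\}>\epsilon$. Summing (9) and using (6) gives

$$\mathbb E\sum_{m\le T}(w^{k_m})^2\le\frac4\kappa\Big((w^k)^2+C\,\mathbb E\sum_{m<T}(s^{k_m})^2\Big)\le C\big((\rho_j^k)^2+Z^k\big).$$

By Markov's inequality and (6), with probability at least $1/2$,

$$\sum_{m\le T}(w^{k_m})^2\le C\big((\rho_j^k)^2+Z^k\big)\quad\text{and}\quad\sum_{i\ge k}(s^i)^2\mathbf 1_{\{s^i<s_1\}}\le CZ^k.$$

Choose $\epsilon_0$ so that both bounds are less than $\epsilon^2$, and so that $Z^k\le\epsilon_0$ forces $s^k<\epsilon$. Since $s^+\le2s$ and $2\epsilon<s_1$, induction shows that $s^i<\epsilon$ for all $i\ge k$. The first bound excludes $w^{k_T}>\epsilon$. Hence either $T=\infty$, or $x^{k_T}=0$ and no success follows. In both cases (8) holds. $\square$

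Set $\epsilon_1=\sqrt{\epsilon_0}/2$. Call the index $j$ *frozen* if $\sum_{k\in S}(\rho_j^k)^2<\infty$, and *active* if $\rho_j^k\ge\epsilon_1$ for all large $k$. Since $Z^k\to0$, Proposition 6.3 and Lemma 6.1 show that almost surely every index is frozen or active. On $\mathcal N$, a frozen index has $\rho_j^k\to0$, because failures do not change $\rho$. As $\max_j\rho_j=1$, some index is active.

The second step must hold for every polling order. We therefore look for polls in which every possible success has the desired effect.

**Proposition 6.4** Almost surely on $\mathcal N$, some index is frozen.

*Proof* Suppose that $\mathcal N$ occurs and that all indices are active. When $\min_j\rho_j\ge\epsilon_1$, the quantities $u$ and $\sqrt{f(x)}/s$ are within constant factors of each other. The second does not increase at a success, and $u\le2u_1$ after a failure. Hence there is a constant $K\ge2u_1$ such that all late states are *balanced*, meaning that $x\ne0$, $\min_j\rho_j\ge\epsilon_1$, $u\le K$ and $s$ is small. Failures preserve this property, and the safeguard does not act at a balanced state.

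Let $i$ be the first index with $\rho_i=1$, and define

$$\Pi=\prod_j\rho_j,\qquad \xi=\frac{|x_i|}{\sqrt{f(x)}}\in\big[0,\sqrt{2/\mu}\,\big],\qquad \Lambda=W\log\Pi-\xi,$$

where $W\log(32/25)=1+\sqrt{2/\mu}$. Then $\Lambda\le0$, it is bounded below on balanced states, and it is unchanged by failures. If $\Pi^+\le\frac{25}{32}\Pi$ and $x^+\neq0$, then $\Lambda^+\le\Lambda-1$.

We claim that there exist $\gamma,c>0$ with the following property. Each balanced state has a unit vector $\bar v$, depending only on $x$ and $\rho$, such that any success with $\|v-\bar v\|\le\gamma$ gives $x^+=0$ or $\Lambda^+\le\Lambda-c$.

Relabel the variables so that $i=1$. We compute with the columns $h_\ell$ associated with $\bar v$. The strict inequalities that decide the outcome hold with uniform margins, so they remain valid for the $z_\ell$ when $\gamma$ and $s$ are small.

*Case 1: $\min_j\rho_j\ge4/5$.* Take $\bar v=e_1$. Column $\ell$ is $\pm e_\ell$ and triggers only $\ell$. Then $s^+=2\Delta_\ell\ge\frac85s$, and $\Pi^+\le2(5/8)^n\Pi\le\frac{25}{32}\Pi$.

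*Case 2: $\min_j\rho_j<4/5$ and $n\ge3$.* Choose $\bar v$ so that $h_1=(-\omega,\frac1n,\dots,\frac1n)$, where $\omega=\sqrt{1-(n-1)/n^2}\ge\sqrt3/2$. Column 1 triggers the index 1, but no index with $\rho_j<4/5$.

For $\ell\ge2$, the column $h_\ell$ has the entry $1/n$ in position 1, the entry $1-\beta$ in position $\ell$, and $-\beta$ elsewhere, where $\beta=1/(n^2(1+\omega))$. Thus $1/n\le\|Rh_\ell\|_\infty<1$. This column triggers 1, and no index outside $\{1,\ell\}$. So every success doubles $s$ and leaves some poll size unchanged, and $\Pi^+\le\Pi/2$.

*Case 3: $n=2$, $\rho_2<4/5$ and $|b_2|\le\frac35|b_1|$.* Choose $\bar v$ so that $h_1=b/u$. Then $b^Th_2=0$, and (3) gives $\phi(\pm h_2)\ge\mu\epsilon_1^2/2$. This margin survives the perturbation because $u\le K$. A success must therefore use column 1. It has $|d_2|/|d_1|\le\frac45\cdot\frac35<\frac12$, so $\Pi^+=\Pi/2$.

*Case 4: $n=2$, $\rho_2<4/5$ and $|b_2|>\frac35|b_1|$.* Choose $\bar v$ so that $h_2=(\pm\frac12,\frac{\sqrt3}2)$. The sign is selected so that the first entry of $-\operatorname{sign}(b_2)h_2$ has the sign of $x_1$. Column 1 has $|d_2|/|d_1|=\rho_2/\sqrt3<\frac12$, and gives $\Pi^+=\Pi/2$.

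Column 2 triggers 1, so it gives $\Pi^+\le\Pi$ and keeps $i=1$. Moreover,

$$\operatorname{sign}(b_2)\,b^Th_2\ge\Big(\frac{\sqrt3}2-\frac56\Big)|b_2|\ge cu.$$

By Lemma 2.3(ii), a success along column 2 is the step $-\operatorname{sign}(b_2)Dz_2$. It gives $|x_1^+|\ge|x_1|+s/3$. Since $f(x^+)<f(x)\le Cs^2$, we obtain $\xi^+\ge\xi+c$.

This proves the claim. By Lemmas 6.2(iii) and 6.1 and induction on $m$, we have $\Lambda^k\le-mc$ infinitely often for every $m$, almost surely on the event considered. This contradicts the lower bound on $\Lambda$. $\square$

Once one variable is very fine, its column can be tilted to give a short successful step. The next lemma uses such steps to enlarge the largest poll size alone.

**Lemma 6.5** For every $0<\eta\le\min\{u_0,\mu/(6n^2)\}$, there exist $\theta,\epsilon,p>0$ with the following property. Suppose that $x^k\ne0$, $u^k\le2u_1$, $s^k\le\epsilon$ and $\rho_j^k\le\epsilon$. With probability at least $p$, either a later iterate equals $0$, or there is a success $\tau\ge k$ such that:

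(i) $\rho^\tau\le\rho^k$ componentwise;

(ii) a single index $i$ is triggered, it has $\rho_i^\tau=1$, and $u^{\tau+1}\le2\eta$;

(iii) if $|b_j^\tau|\le\theta$, then $|x_j^{\tau+1}|\ge\Delta_j^{\tau+1}/4$.

*Proof* Relabel so that $\rho_1^k=1$. Set $t=\eta/(9nL)\le1/(54n^3)$ and $\theta=t\eta/(8n)$, and require $\epsilon\le t/n$.

*One steered iteration.* Consider a state with $u\ge\eta$, $\rho_1=1$, $\rho_j\le\epsilon$ and $s$ small. Let $\varsigma=\operatorname{sign}(x_j)$ if $|b_j|\le\theta$, and $\varsigma=-\operatorname{sign}(b_j)$ otherwise. Define the unit vector $\bar v$ by

$$\bar v_j=\varsigma t,\qquad \bar v_\ell=\frac3{4n}\operatorname{sign}(b_\ell)\quad(\ell\ne1,j),\qquad \operatorname{sign}(\bar v_1)=\operatorname{sign}(b_1).$$

Then $\bar v_1^2\ge55/64$. Every column $\ell\ne j$ has $|h_{1\ell}|\ge4/(3n)$, and so it triggers 1.

Let $y=\varsigma h_j=\varsigma e_j-2t\bar v$. The first entry of $Ry$ has magnitude at least $1.8t$, and the others have magnitude at most $1.5t/n$. Thus column $j$ triggers only 1. Also $\|Ry\|\le3t$, and

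$$b^Ty\le\varsigma b_j(1-2t^2)-\frac{3t}{2n}\sum_{\ell\ne j}|b_\ell|\le-\frac{tu}n.$$

For the last inequality, the middle expression is at most $2\theta-\frac{3t}{2n}u$ when $|b_j|\le\theta$, and at most $-\frac{3t}{2n}\|b\|_1$ otherwise. By (3),

$$\phi(y)\le-\frac{tu}n+\frac92Lt^2\le-\frac{tu}{2n}.$$

Call the iteration *steered* if $\|v-\bar v\|\le\gamma$. This has a probability $p_0>0$ that depends only on $\gamma$ and $n$. Passing from $h_\ell$ to $z_\ell$ changes the columns by $O(\gamma+s)$, and the upper bound on $\phi(y)$ by $O((\gamma+s)(1+u))$. Choose $\gamma$ and the threshold on $s$ small in terms of $\eta$. A steered iteration then has two properties.

- It is a success, it triggers 1, and $\|d\|_\infty\ge ts$. An index on which the safeguard acts has $|d_\ell|\le Cs^2$, so it is not triggered. Hence $s^+=2s$, $\Delta^+\le2\Delta$, $\rho^+\le\rho$ and $\rho_1^+=1$.
- If $u<2\eta$, then it accepts the step $\varsigma Dz_j$. Indeed, the other columns have $\|Rz_\ell\|^2>1/n^2\ge3u/\mu$, and Lemma 2.3(ii) applies. In this case only the index 1 is triggered, and $u^+\le\frac12(u+4Lt)\le2\eta$. If moreover $|b_j|\le\theta$, then $|x_j^+|\ge\Delta_j/2\ge\Delta_j^+/4$.

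*Repeated steering.* Suppose that the $m$ iterations starting at $k$ are steered, and let $g=\nabla f(x^k)$. Since $D^{k+i}\le2^iD^k$, strong convexity and $f(x^{k+m})\le f(x^k)$ give

$$\frac\mu2\|x^{k+m}-x^k\|^2\le|g^T(x^{k+m}-x^k)|\le\frac32\sum_{i<m}\|D^{k+i}g\|\le3\cdot2^mu_1(s^k)^2.$$

As $s^{k+m}=2^ms^k$, it follows that

$$u^{k+m}\le\frac{\|D^{k+m}g\|}{(s^{k+m})^2}+\frac{L\|x^{k+m}-x^k\|}{s^{k+m}}\le2^{1-m}u_1+C2^{-m/2}.$$

So if we steer as long as $u\ge2\eta$, we reach $u<2\eta$ within $m_0$ iterations, where $m_0$ depends only on $\eta$. Take $\epsilon$ such that $2^{m_0}\epsilon$ is small enough for the preceding argument.

If at this point $0<u<\eta$, then by Lemma 6.2(i), with probability at least $1/2$, failures bring $u$ into $[\eta,2\eta)$. One more steered iteration is the required success $\tau$. We may take $p=p_0^{m_0+1}/2$. $\square$

**Proposition 6.6** Almost surely on $\mathcal N$, exactly one index is active.

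*Proof* By Proposition 6.4, it suffices to exclude the event that $\mathcal N$ occurs and the active set is a given set $J$ with $2\le|J|<n$. Fix $j\notin J$ and a value of $\eta$ allowed in Lemma 6.5. Let $\Pi_J=\prod_{\ell\in J}\rho_\ell$, and let $A_k(m)$ be the event that the hypotheses of Lemma 6.5 hold at iteration $k$ and $\Pi_J^k\le2^{-m}$.

On the event considered, $A_k(0)$ occurs after every late failure. Suppose that $A_k(m)$ occurs infinitely often. By Lemmas 6.1 and 6.5, there are infinitely many successes $\tau$ with $\Pi_J^\tau\le2^{-m}$ and $u^{\tau+1}\le2u_1$ that trigger only one index, which has $\rho_i^\tau=1$. For large $\tau$, the safeguard does not act on $J$. Such a success doubles $s$ and leaves some poll size of $J$ unchanged, so $A_{\tau+1}(m+1)$ occurs.

By induction $\liminf\Pi_J^k=0$, which contradicts the definition of an active index. $\square$

The third step compares the error in a frozen variable with the distance that this variable can still travel.

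**Proposition 6.7** The event $\mathcal E=\mathcal N\cap\{x^k\to0\}$ has probability zero.

*Proof* Let $\sigma=\|x\|+s$, so that $Z\le C\sigma^2$. Suppose that $|x_j^k|>M_1\sigma^k(\rho_j^k+\sigma^k)$, where $M_1$ is a large constant. Since $|x_j|\le\sigma$, we have $\rho_j^k+\sigma^k<1/M_1$, and Proposition 6.3 applies. When (8) holds, the Cauchy–Schwarz inequality gives

$$\sum_{i\ge k}|x_j^{i+1}-x_j^i|\le\frac32\sum_{i\in S,\ i\ge k}\rho_j^is^i\le C\sigma^k(\rho_j^k+\sigma^k)<|x_j^k|,$$

and so $\mathcal E$ does not occur. By Lemma 6.1, almost surely on $\mathcal E$, all late states satisfy

$$|x_j|\le M_1\sigma(\rho_j+\sigma)\quad\text{for every }j. \tag{10}$$

We work on $\mathcal E$ from now on, and draw two consequences from (10).

First, consider a late failure with $\|x\|\ge s$. Then $\sigma\le2\|x\|$, $u\le u_1$ and $\rho_j|\partial_jf(x)|=s|b_j|$. Therefore

$$\mu\|x\|^2\le\nabla f(x)^Tx\le2M_1\sqrt n\,\|x\|\,\big(u_1s+2L\|x\|^2\big).$$

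Since $x^k\to0$, every late failure has $\|x\|\le Cs$. The ratio $\sqrt{f(x)}/s$ doubles at a failure and does not increase at a success. Hence there is a constant $K$ such that all late states satisfy

$$\|x\|\le Ks. \tag{11}$$

Second, (2) gives $\min_j\rho_j^k\ge c\min_{i\le k}s^i$. For large $k$, the minimum on the right is attained at a late iteration $i$. By (11) and the monotonicity of $f(x^k)$,

$$s^i\ge\frac{\|x^i\|}K\ge c\|x^k\|\ge\frac{c\,u^ks^k}L.$$

Thus $\rho_j\ge cus$ at late states. Substituting this and (11) in (10) gives a constant $C_1$ such that all late states satisfy

$$\frac{|x_j|}{\Delta_j}\le C\Big(1+\frac s{\rho_j}\Big)\le C_1\Big(1+\frac1u\Big)\quad\text{for every }j. \tag{12}$$

Now choose $\eta$, allowed in Lemma 6.5, such that $u_0/(8\eta)>C_1(1+1/u_0)$. By Proposition 6.4 there is a frozen index $j$. By (11), $|b_j|\le LK\rho_j\to0$. The hypotheses of Lemma 6.5 hold after every late failure. With Lemma 6.1, this yields infinitely many states with

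$$u\le2\eta\quad\text{and}\quad |x_j|\ge\Delta_j/4.$$

By Lemmas 6.2(i) and 6.1, infinitely many of these states are followed by failures until $u\ge u_0$. Each failure doubles both $u$ and $|x_j|/\Delta_j$. We obtain infinitely many states with $u\ge u_0$ and $|x_j|/\Delta_j\ge u_0/(8\eta)$, which contradicts (12). $\square$

*Proof of Theorem 3.1* Alternative (a) is the complement of $\mathcal N$. On $\mathcal N$, let $i$ be the unique active index given by Proposition 6.6. Every $j\ne i$ is frozen, so $\Delta_j^k/\Delta_i^k\to0$ and $\rho_i^k=1$ for large $k$. By Proposition 2.4 and the Cauchy–Schwarz inequality, $\sum_{k\in S}\rho_j^ks^k<\infty$ for $j\neq i$. Hence $x_j^k$ converges to some $\hat x_j$.

Let $\hat x$ be the minimizer of $f$ on the line $\{x:x_j=\hat x_j\text{ for all }j\ne i\}$. At late failures, $|\partial_if(x^k)|\le u_1s^k\to0$. So the iterates converge to $\hat x$ along the failures, and $f^\infty=f(\hat x)$. Every accumulation point lies on the same line and has the value $f(\hat x)$, and so it equals $\hat x$. Thus $x^k\to\hat x$ and $\partial_if(\hat x)=0$. By Proposition 6.7, $\hat x\ne x^*$ almost surely.

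Finally, every step in the variable $j$ is an integer multiple of the current $\delta_j$, and $\sqrt n\,\delta_j/a_j$ is an integer power of 2. This gives the necessary condition for (a). $\square$
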